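# Log-Concavity of the Impulse Response and a Critical Release Radius in a Synaptic Channel with Glial Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask when the long-time decay rate of a synaptic channel controls its channel impulse response (CIR) at all times. We use the linear model with homogeneous pre- and post-synaptic membranes, re-uptake, reversible binding, degradation, and glial uptake. We first prove that the CIR is log-concave in time whenever the probability of avoiding the glial cells is. We then find an explicit critical release radius for a uniformly covered cylinder, which lies between 43% and 63% of the cleft radius. For a release within this radius, the CIR is log-concave, single-peaked, and bounded by its one-term asymptote, for all reaction rates. For a release beyond it, in a cleft whose length is at most a quarter of its radius, log-concavity and the bound both fail. Finally, for releases within the critical radius we obtain a lower limit on inter-symbol interference, and we construct a partially covered cleft whose CIR is not single-peaked.

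**Index Terms:** Molecular communications, synaptic channel, channel impulse response, log-concavity, inter-symbol interference.

## I. Introduction

In molecular communications via diffusion, the channel impulse response (CIR) determines both the useful signal and the inter-symbol interference (ISI). For the synaptic channel with reversible binding, the CIR has been derived in one dimension [1], in a cuboid surrounded by glial cells [2], and in a cylinder with glial cells and degradation [3]. In [2] and [3], the tail of the CIR is described by the slowest term of a series, $C_\infty e^{-\lambda_{\rm decay}t}$. Oncu *et al.* [3] note that $\lambda_{\rm decay}$ does not depend on the release location, and propose $\lambda_{\rm decay}^{-1}$ as an order-of-magnitude guide for the sampling time.

A receiver, however, samples at finite times. Is the one-term asymptote a true bound at those times? Can the CIR temporarily decay faster than $\lambda_{\rm decay}$, or rise a second time? All three questions are settled if the CIR is log-concave. We show that, unlike the decay rate, this property depends on the release location.

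The closest results on shape concern one-dimensional diffusions. Passage times from a reflecting end have log-concave densities [4]. From other starting points, the densities are unimodal [5], admit a factorization due to Yamazato [6], and are typically bell-shaped [7]. Methods of this type cover the synapse without glial cells, whose CIR is a convolution of exponentials. With glial cells, the CIR is a superposition of one-dimensional responses with different degradation rates, as observed in [3]. The weights have both signs, and unbinding prevents the solution from factorizing into axial and lateral parts [2, Remark 1]. To our knowledge, not even unimodality has been proved for this channel.

Our main contributions are as follows:

- For any cross-section and glial coverage, we prove that the CIR is log-concave for all cleft lengths and all non-glial reaction rates if and only if the lateral survival probability is log-concave (Theorem 1).
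- For the cylinder of [3], we prove log-concavity for releases within an explicit radius $r^*$. We show that $r^*$ is the exact threshold whenever the cleft length is at most a quarter of the cleft radius (Theorem 2).
- We turn the sampling guideline of [3] into an inequality for releases within $r^*$, and show by an example that a single peak is not automatic under partial glial coverage (Section V).

Several of our tools are borrowed. Splitting time into free and bound parts goes back to the theory of chromatography [8], and absorption governed by an occupation time is used in encounter-based models [9]. The evolution of minors under a tridiagonal system is from [10]. The new step, in Section III, combines these minors with a likelihood-ratio ordering of the free time.

## II. System Model

The cleft is $\Omega\times(0,L)$, where $\Omega$ is a bounded planar Lipschitz domain. Let $P_M(x,z,t)$ be the density of free molecules and $\rho(x,t)$ the surface density of bound ones. The components of the model are those of [3].

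*(I) Diffusion and degradation:* $\partial_tP_M=D\nabla^2P_M-k_DP_M$.

*(II) Pre-synaptic re-uptake:* $D\partial_zP_M=k_RP_M$ at $z=0$.

*(III) Binding and unbinding:* $-D\partial_zP_M=k_FP_M-k_B\rho=\partial_t\rho$ at $z=L$.

*(IV) Glial uptake:* $-D\partial_{\bf n}P_M=k_GP_M$ on the side wall, where ${\bf n}$ is the outer normal and $k_G\ge0$ is a bounded function on $\partial\Omega$.

*(V) Release:* All molecules start free at $(x_0,0)$.

Throughout, $D,L,k_F,k_B>0$ and $k_R,k_D\ge0$. The CIR is $C(t)=\int_\Omega\rho(x,t)\,dx$.

Let $\mu_n$ and $\psi_n$ be the eigenvalues and orthonormal eigenfunctions of $-D\nabla^2$ on $\Omega$ under condition (IV), and put $c_n=\psi_n(x_0)\int_\Omega\psi_n$. The *lateral survival probability*
$$S_G(t)=\sum_nc_ne^{-\mu_nt}\tag{1}$$
is the probability that a molecule diffusing in $\Omega$ from $x_0$ has not been taken up by time $t$. It is positive, continuous, and non-increasing, with $S_G(0)=1$.

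We use three standard facts [11], [12]. Hats denote Laplace transforms.

- **(F1)** Products, convolutions, and tail integrals of log-concave functions are log-concave.
- **(F2)** If $h$ is log-concave and $a\ge0$, then $h(t-a)/h(t)$ is non-decreasing in $t$ where $h(t)>0$.
- **(F3)** If the $h_M$ are log-concave on $(0,\infty)$ and $\hat h_M(s)\to\hat h(s)$ for all $s>0$, with $h\ge0$ continuous, then $h$ is log-concave. This combines the continuity theorem with the closure of log-concave measures under weak limits.

## III. Analytical Derivation of Log-Concavity

We first write the CIR in a form that contains no cancellations. Let $\varphi(z;s)$ solve $D\varphi''=s\varphi$ with $\varphi(0)=1$ and $D\varphi'(0)=k_R$. With $q=\sqrt{s/D}$, set
$$A(s)=\varphi(L;s)=\cosh qL+\frac{k_R}{Dq}\sinh qL,$$
$$W(s)=D\varphi'(L;s)=Dq\sinh qL+k_R\cosh qL.$$

As in [3], expanding in the $\psi_n$ gives $C=\sum_nc_nh_n$, where $h_n$ is the CIR of the one-dimensional channel with degradation rate $\nu_n=k_D+\mu_n$. Let $v_n$ be the free density of that channel. Green's identity with $\varphi(z;s+\nu_n)$ gives $\hat v_n(L)W-D\hat v_n'(L)A=1$. Condition (III) gives $-D\hat v_n'(L)=s\hat h_n$ and $k_F\hat v_n(L)=(s+k_B)\hat h_n$. Hence
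$$\hat h_n(s)=\frac{k_F}{(s+k_B)W(s+\nu_n)+sk_FA(s+\nu_n)}.\tag{2}$$

Now remove degradation and glial uptake. The times to binding from $z=0$ and from $z=L$ have possibly defective densities $g$ and $\gamma$, with
$$\hat g=\frac{k_F}{W+k_FA},\qquad\hat\gamma=\frac{k_FA}{W+k_FA}.\tag{3}$$
Summing over the number $j$ of unbinding events, the density for being bound after a total free time $f$ and a total bound time $u$ is
$$p(f,u)=\sum_{j\ge0}(g*\gamma^{*j})(f)\,e^{-k_Bu}\frac{(k_Bu)^j}{j!}.\tag{4}$$
This function is bounded and continuous, and it is positive for $f>0$. Its double transform is
$$\hat p(s,w)=\frac{\hat g(s)}{w+k_B-k_B\hat\gamma(s)}.\tag{5}$$

Comparing with (2), we have $\hat h_n(s)=\hat p(s+\nu_n,s)$, that is, $h_n(t)=\int_0^te^{-\nu_nf}p(f,t-f)\,df$. The $c_n$ grow at most polynomially and $\hat h_n(s)=O(e^{-L\sqrt{\nu_n/D}})$. By Weyl's law we may therefore sum under the integral:
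$$C(t)=\int_0^tS(f)\,p(f,t-f)\,df,\qquad S(f)=e^{-k_Df}S_G(f).\tag{6}$$
Thus enzymes and glial cells act on a clock that stops while the molecule is bound.

**Theorem 1.** *Fix $D$, $\Omega$, $k_G$, and $x_0$. The CIR is log-concave on $(0,\infty)$ for all $L,k_F,k_B>0$ and all $k_R,k_D\ge0$ if and only if $S_G$ is log-concave.*

*Proof.* Suppose that $S_G$ is log-concave. Extend $\log S$ by zero to negative arguments, which keeps it concave, and mollify it. By dominated convergence in (6), it suffices to treat $S=e^{\phi}$ with $\phi\le0$ smooth and concave on $\mathbb R$.

*Step 1: A compartment model.* Divide $(0,L)$ into $M\ge2$ cells of length $\varepsilon=L/M$. Let $X_t$ be a Markov chain on the cells $1,\dots,M$ and a bound state $b=M+1$, started in cell 1. Its rates are:

- $D/\varepsilon^2$ between adjacent cells;
- $k_R/\varepsilon$ for removal from cell 1;
- $k_F/\varepsilon$ from $M$ to $b$, and $k_B$ from $b$ to $M$.

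Let $G$ be the matrix of its forward equation. It is tridiagonal with non-negative off-diagonal entries. Its restriction $G_0$ to the cells is symmetric, with eigenvalues $-\beta_1,\dots,-\beta_M<0$.

Let $F_t$ be the time spent free up to time $t$. Then $\mathbb P(X_t=b,\ F_t\in df)=p(f,t-f)\,df$, where in Steps 1–3 the function $p$ is given by (4) with
$$\hat g=\frac{k_F}{\varepsilon}\big[(s-G_0)^{-1}\big]_{M1}=\frac{\rm const}{\prod_i(s+\beta_i)},$$
$$\hat\gamma=\frac{k_F}{\varepsilon}\big[(s-G_0)^{-1}\big]_{MM}=\sum_i\frac{\omega_i}{s+\beta_i},\qquad\omega_i\ge0.$$
The first formula is Cramer's rule and the second is the spectral theorem.

*Step 2: The free time of a bound molecule increases in likelihood ratio.* By (4), the transform of $p(\cdot,u)$ is
$$\hat g\,e^{-k_Bu(1-\hat\gamma)}={\rm const}\cdot e^{-k_Bu}\prod_i\frac1{s+\beta_i}\exp\Big(\frac{k_Bu\,\omega_i}{s+\beta_i}\Big).\tag{7}$$
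The $i$-th factor is the transform of $e^{-\beta_if}I_0(2\sqrt{k_Bu\omega_if})$. This is log-concave in $f$, because $I_0(2\sqrt a)=\prod_k(1+4a/j_{0,k}^2)$, where $j_{m,k}$ denotes the $k$-th positive zero of $J_m$. By (F1), $p(\cdot,u)$ is log-concave. We extend it by zero to $f<0$.

Fix $\delta>0$. The function $e^{-k_B\delta(1-\hat\gamma)}$ is the transform of a positive measure $\pi_\delta$ on $[0,\infty)$, so (7) gives
$$\mathcal R_\delta(f,u):=\frac{p(f,u+\delta)}{p(f,u)}=\int\frac{p(f-a,u)}{p(f,u)}\,\pi_\delta(da).\tag{8}$$
By (F2), $\mathcal R_\delta$ is non-decreasing in $f$. Since $\delta$ is arbitrary, cross-multiplying shows that $p(f-a,u)/p(f,u)$ is non-increasing in $u$. Using (8) a second time, $\mathcal R_\delta$ is non-increasing in $u$. Consequently,
$$f\mapsto\frac{p(f,t+\delta-f)}{p(f,t-f)}=\mathcal R_\delta(f,t-f)\quad\text{is non-decreasing on }(0,t).\tag{9}$$

We now introduce a shift $y\in\mathbb R$ and define
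$$Q_i(y,t)=\mathbb E\big[S(y+F_t);\,X_t=i\big],\qquad\ell(y,t)=\partial_y\log Q_b(y,t).$$
For $t>0$, $\ell(y,t)$ is the mean of the non-increasing function $f\mapsto\phi'(y+f)$ under the density proportional to $S(y+f)p(f,t-f)$ on $(0,t)$. By (9), these densities increase with $t$ in likelihood ratio, and hence stochastically. Therefore
$$\partial_t\ell\le0.\tag{10}$$
Also $\phi'(y+t)\le\ell\le\phi'(y)$, so $\ell$ extends continuously to $t=0$.

*Step 3: The minors remain non-negative.* By Dynkin's formula, applied to $S$ and its derivatives, the vector $Q$ is smooth and
$$\partial_tQ_i=(GQ)_i+\mathbf 1_{\{i\ne b\}}\partial_yQ_i,\qquad Q(y,0)=S(y)e_1.\tag{11}$$
Put $\mathcal D=\partial_t-\partial_y$ and $H=G-\ell\,e_be_b^{\mathsf T}$. Then (11) reads $\mathcal DQ=HQ$. Differentiating, $Z=\partial_tQ$ satisfies
$$\mathcal DZ=HZ+\sigma e_b,\qquad\sigma=-Q_b\,\partial_t\ell.$$
By (10), $\sigma\ge0$. Moreover, $\sigma=\ell Z_b-\partial_yZ_b$ is continuous up to $t=0$.

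For $i<j$, the minors $w_{ij}=Q_iZ_j-Q_jZ_i$ satisfy
$$\mathcal Dw_{ij}=\sum_kH_{ik}w_{kj}+\sum_kH_{jk}w_{ik}+\mathbf 1_{\{j=b\}}\,\sigma Q_i.\tag{12}$$
Since $H$ is tridiagonal, every minor that occurs on the right has either increasing indices or equal indices. In the latter case it vanishes. Along each line $y+t={\rm const}$, (12) is thus a linear system of ordinary differential equations for $(w_{ij})_{i<j}$. Its coefficients are continuous, its off-diagonal coefficients are non-negative, and its source is non-negative. Such a system preserves non-negativity.

At $t=0$ we have $Z=SGe_1+S'e_1$. So $w_{12}=G_{21}S^2>0$ and all other minors vanish. It follows that $w_{ij}\ge0$ everywhere.

In particular $w_{Mb}\ge0$, which says that $Q_M/Q_b$ is non-increasing in $t$. The last row of (11) gives
$$\partial_t\log Q_b=\frac{k_F}{\varepsilon}\,\frac{Q_M}{Q_b}-k_B.$$
Hence $C_M(t)=Q_b(0,t)$ is log-concave.

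*Step 4: The limit $M\to\infty$.* Fix $s>0$. Define $\varphi_1=1$, $\chi_0=k_R$, and
$$\chi_i=\chi_{i-1}+s\varepsilon\varphi_i,\qquad\varphi_{i+1}=\varphi_i+\varepsilon\chi_i/D.$$
The matrix $s-G_0$ maps $(\varphi_1,\dots,\varphi_M)$ to $\varepsilon^{-1}(\chi_M+k_F\varphi_M)e_M$. So the transforms in Step 1 are given by (3) with $(A,W)$ replaced by $(\varphi_M,\chi_M)$. The recursion is an Euler scheme for $D\varphi'=\chi$, $\chi'=s\varphi$, and therefore $(\varphi_M,\chi_M)\to(A,W)$.

Thus (5) converges for all $s,w>0$. By the continuity theorem, the measures $e^{-s(f+u)}p(f,u)\,df\,du$ converge weakly. Integrating the bounded continuous function $S(f)$ gives $\hat C_M(s)\to\hat C(s)$. By (F3), $C$ is log-concave.

*Step 5: The converse.* Take $k_R=k_D=0$. By (2), $(k_B/k_F)\hat h_n(s)$ increases to $1/W(s+\mu_n)$ as $k_B\to\infty$. Here $1/W$ is the transform of the reflecting heat kernel between the two membranes,
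$$q_L(t)=\frac2{\sqrt{\pi Dt}}\sum_{j\ge0}e^{-(2j+1)^2L^2/(4Dt)}.$$
Summing over $n$ by dominated convergence, we obtain
$$\frac{k_B}{k_F}\,\hat C(s)\longrightarrow\widehat{S_Gq_L}(s)\qquad(s>0).\tag{13}$$
If the CIR is always log-concave, then so is $S_Gq_L$, by (F3). Since $Lq_L(t)\to1$ as $L\to0$, so is $S_G$. ∎

## IV. Long-time Behavior and the Critical Release Radius

In this section, $\Omega$ is a disc of radius $R_S$, $k_G>0$ is constant, and the release point is at distance $r_0\in[0,R_S]$ from the center. Only radial modes contribute to (1), and we index those alone. With $\tilde k_G=k_GR_S/D$, we have [13]
$$\mu_n=\frac{D\alpha_n^2}{R_S^2},\qquad\alpha_nJ_1(\alpha_n)=\tilde k_GJ_0(\alpha_n),\qquad c_n=\frac{2\tilde k_G\,J_0(\alpha_nr_0/R_S)}{(\alpha_n^2+\tilde k_G^2)\,J_0(\alpha_n)}.\tag{14}$$
The $c_n$ are bounded, and $0<\alpha_1<j_{0,1}<j_{1,1}<\alpha_2<j_{0,2}$. We define the *critical release radius* as the nodal radius of the second mode:
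$$r^*=\frac{j_{0,1}}{\alpha_2}R_S,\qquad0.435\,R_S<r^*<0.628\,R_S.\tag{15}$$
By (14), $c_1>0$ always, while $c_2>0$ exactly when $r_0>r^*$.

**Theorem 2.** *For the uniformly covered cylinder, let $\lambda_{\rm decay}$ be the smallest decay rate. Then $C_\infty=\lim_{t\to\infty}e^{\lambda_{\rm decay}t}C(t)$ exists and is positive and finite.*

*(a) If $r_0\le r^*$, then for every $L$ and all reaction rates the CIR is log-concave, and hence unimodal. Moreover, $e^{\lambda_{\rm decay}t}C(t)$ is non-decreasing, so that*
$$C(t)\le C_\infty e^{-\lambda_{\rm decay}t}\quad\text{for all }t\ge0.\tag{16}$$

*(b) If $r_0>r^*$ and $L\le R_S/4$, then for all reaction rates $C(t)>C_\infty e^{-\lambda_{\rm decay}t}$ for all sufficiently large $t$, and the CIR is not log-concave.*

*Proof. Step 1: $S_G$ is log-concave for $r_0\le r^*$.* This step follows the idea of Yamazato's factorization [6]. By continuity, we may assume $r_0<r^*$. The transform of the uptake density $-S_G'$ is
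$$\frac{\tilde k_GI_0(qr_0)}{qR_SI_1(qR_S)+\tilde k_GI_0(qR_S)}=\frac{\prod_n(1+s/a_n)}{\prod_k(1+s/\mu_k)},\qquad a_n=\frac{Dj_{0,n}^2}{r_0^2}.\tag{17}$$
The equality is Hadamard's factorization for entire functions of order $1/2$. For $r_0=0$ the numerator is 1, and (F1) and (F3) give the claim.

Let $r_0>0$. Requiring a radial function to vanish at $r_0$ is a single linear constraint. By the min–max principle, the $k$-th constrained eigenvalue lies in $[\mu_k,\mu_{k+1}]$. The $a_n$ are among the constrained eigenvalues, since they are the Dirichlet eigenvalues of the inner disc. So there are indices $k_1<k_2<\cdots$ with
$$\mu_{k_n}\le a_n\le\mu_{k_n+1}.$$
The condition $r_0<r^*$ means $a_1>\mu_2$, and thus $k_1\ge2$. This interlacing fixes the signs of the residues in
$$\prod_{n\le N}\frac{1+s/a_n}{1+s/\mu_{k_n}}=d_0+\sum_{n\le N}\frac{d_n}{s+\mu_{k_n}},\qquad d_0>0,\quad d_n\ge0.$$
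After division by $s+\mu_1$, the inverse transform is
$$e^{-\mu_1t}\Big[d_0+\sum_{n\le N}d_n\frac{1-e^{-(\mu_{k_n}-\mu_1)t}}{\mu_{k_n}-\mu_1}\Big].$$
The bracket is positive and concave, so this function is log-concave. Convolve it with the exponential densities of rates $\mu_k$ for $k\le N$, $k\notin\{1,k_1,k_2,\dots\}$, and let $N\to\infty$. By (17), (F1), and (F3), $-S_G'$ is log-concave. So is its tail integral $S_G$.

*Step 2: Locating the decay rates.* Suppose that the denominator of (2) vanishes at $s=-\lambda$. Put $v=\varphi(\cdot\,;\nu_n-\lambda)$ and $\rho=(Dv'(L)+k_Fv(L))/k_B$, so that $Dv'(L)=\lambda\rho$. Integration by parts gives
$$\lambda\Big(\int_0^L|v|^2+\frac{k_B}{k_F}|\rho|^2\Big)=\int_0^L\big(D|v'|^2+\nu_n|v|^2\big)+k_R|v(0)|^2+\frac{|k_Fv(L)-k_B\rho|^2}{k_F}.$$
Hence $\lambda$ is real and positive. We list these rates with multiplicity as $\lambda_{n1}\le\lambda_{n2}\le\cdots$.

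Let $-\theta_A$ and $-\theta_W$ be the largest zeros of $A$ and $W$. With $\tilde k_R=k_RL/D$, we have $\theta_W=D\xi^2/L^2$ and $\theta_A=D\zeta^2/L^2$, where
$$\xi\tan\xi=\tilde k_R=-\zeta\cot\zeta,\qquad0\le\xi<\pi/2\le\zeta<\pi.$$
The function $m(a)=a\arctan(\tilde k_R/a)$, with $m(0)=0$, is non-decreasing. Since $\xi^2=m(\xi)$ and $\zeta^2=\pi\zeta/2+m(\zeta)$, we get
$$\theta_A-\theta_W\ge\frac{\pi^2D}{4L^2}.\tag{18}$$

On $(-\theta_A,\infty)$, the ratio $\Psi=W/A$ has derivative $A^{-2}\int_0^L\varphi^2\,dz>0$. It increases from $-\infty$ and vanishes at $-\theta_W$. For $0<\lambda<\min(k_B,\nu_n+\theta_A)$, the characteristic equation is
$$\Psi(\nu_n-\lambda)=\frac{k_F\lambda}{k_B-\lambda}.$$
On this interval, the left side minus the right side has a negative derivative and falls from a positive value to $-\infty$. There is therefore exactly one root in the interval, namely $\lambda_{n1}$. It is simple and strictly increasing in $n$, so $\lambda_{\rm decay}=\lambda_{11}$. As $\Psi>0$ at the root,
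$$\lambda_{n1}<\min(k_B,\nu_n+\theta_W),\qquad\lambda_{n2}\ge\min(k_B,\nu_n+\theta_A).\tag{19}$$
If $L\le R_S/4$, then $\nu_2-\nu_1<Dj_{0,2}^2/(16L^2)<\pi^2D/(4L^2)$. Together with (18) and (19), this gives
$$\lambda_{21}<\lambda_{12}\qquad\text{whenever }L\le R_S/4.\tag{20}$$

*Step 3: Expanding the tail.* The denominator of (2) is entire of order $1/2$, so $\hat h_n(s)=\hat h_n(0)\prod_m(1+s/\lambda_{nm})^{-1}$. Let $Y_n$ be a sum of independent exponential variables with rates $\lambda_{nm}$, $m\ge2$. Then
$$h_n(t)=\hat h_n(0)\,\lambda_{n1}\,\mathbb E\big[e^{-\lambda_{n1}(t-Y_n)};\,Y_n\le t\big],$$
and $\mathbb Ee^{\beta Y_n}<\infty$ for $\beta<\lambda_{n2}$. With $K_n=\hat h_n(0)\lambda_{n1}\mathbb Ee^{\lambda_{n1}Y_n}>0$, it follows that
$$h_n(t)=K_ne^{-\lambda_{n1}t}+O(e^{-\beta t})\qquad(\beta<\lambda_{n2}),\tag{21}$$
$$h_n(t)\le(\lambda_{n1}-\beta)\,\hat h_n(-\beta)\,e^{-\beta t}\qquad(0\le\beta<\lambda_{n1}).\tag{22}$$
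For fixed $\beta<k_B$, (2) gives $\hat h_n(-\beta)=O(e^{-L\sqrt{\nu_n/D}})$ as $n\to\infty$. Since $\lambda_{n1}<k_B$, the bounds (22) are summable in $n$.

Choose $\lambda_{11}<\beta<\min(\lambda_{12},\lambda_{21})$. Using (21) for $n=1$ and (22) for $n\ge2$, we find $C_\infty=c_1K_1>0$.

If $C$ is log-concave, then $\log C(t)+\lambda_{11}t$ is concave and has a finite limit. It is therefore non-decreasing, which gives (16). With Step 1 and Theorem 1, this proves (a).

For (b), (20) lets us choose $\lambda_{21}<\beta<\min(\lambda_{12},\lambda_{22},\lambda_{31})$. Using (21) for $n\le2$ and (22) for $n\ge3$,
$$C(t)=C_\infty e^{-\lambda_{11}t}+c_2K_2e^{-\lambda_{21}t}+O(e^{-\beta t}).\tag{23}$$
Since $c_2>0$, the CIR eventually exceeds its asymptote. By the preceding paragraph, it cannot be log-concave. ∎

Step 1 also applies to an interval of half-width $a$ with equal uptake rates at both ends. One replaces $I_0,I_1$ by $\cosh,\sinh$ and $j_{0,n}$ by $(n-\frac12)\pi$. Then $\alpha_2<3\pi/2$, so the critical distance exceeds $a/3$. For a rectangle, $S_G$ is a product of two such survival probabilities. Hence the uniformly covered cuboid of [2] has a log-concave CIR whenever the pre-synaptic release point lies in the middle third in both lateral directions.

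## V. Results

We start with the consequences for ISI. For a symbol duration $T$ and a sampling instant $t_s\in(0,T]$, the worst-case ratio of mean interference to mean signal is
$$\mathcal I(t_s,T)=\sum_{k\ge1}\frac{C(t_s+kT)}{C(t_s)}.$$

**Corollary.** *In the uniformly covered cylinder with $r_0\le r^*$, the ratio $\mathcal I$ is non-increasing in $t_s$, and*
$$\frac1{e^{\lambda_{\rm decay}T}-1}\le\mathcal I(t_s,T)\le\frac{C_\infty e^{-\lambda_{\rm decay}t_s}}{C(t_s)}\cdot\frac1{e^{\lambda_{\rm decay}T}-1}.\tag{24}$$
*If instead $r_0>r^*$ and $L\le R_S/4$, then $\mathcal I(T,T)$ is strictly below this lower limit for all sufficiently large $T$.*

*Proof.* Each term of $\mathcal I$ is non-increasing in $t_s$ by (F2). The lower limit follows from the monotonicity of $e^{\lambda_{\rm decay}t}C(t)$, and the upper limit from (16). In the second case, (23) shows that for large $T$ the value of $e^{\lambda_{\rm decay}t}C(t)$ at $t=T$ exceeds its value at every $t\ge2T$. ∎

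Thus, for $r_0\le r^*$ and $T<\ln2/\lambda_{\rm decay}$, the worst-case interference exceeds the signal at every sampling instant. No fixed threshold can then separate the mean levels of on–off keying.

The default parameters of [3] have $L=20$ nm, $R_S=150$ nm, and $\tilde k_G\approx0.0118$, so both parts of Theorem 2 apply. They give $\alpha_2\approx3.835$, $r^*\approx94$ nm, and $\lambda_{\rm decay}\approx0.83\ {\rm ms}^{-1}$. The limiting symbol duration is about $0.84$ ms. Changing $k_D$, $k_R$, $k_F$, or $k_B$ changes the decay rate but leaves $r^*$ fixed.

Finally, we show that some hypothesis on the lateral problem is needed even for a single peak. The example has a long and narrow geometry and is not meant to be physiological.

**Proposition.** *There is a partially covered cuboid cleft, with release at the center of the pre-synapse, whose CIR rises, falls, and rises again.*

*Proof.* Let $D=k_F=1$, $k_R=k_D=0$, $L=n$, and $\Omega=(-1.1n,1.1n)\times(-\pi/4,\pi/4)$. Put $k_G=1$ on the parts of the long sides where $|x_1|<n$, and $k_G=0$ elsewhere.

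Let $\tau$ be the lateral uptake time if the long sides were fully covered. Comparison with the solution $e^{-t}\cos x_2$ gives $e^{-t}\le\mathbb P(\tau>t)\le\sqrt2e^{-t}$. The first time $\tau_d$ at which $|x_1|=d$ is independent of $\tau$, and $\mathbb Ee^{-\tau_d}=1/\cosh d$.

Survival to time $t$ is implied by $\tau>t$, and it requires $\tau>\min(t,\tau_n)$. Hence
$$e^{-t}\le S_G(t)\le\sqrt2\,(e^{-t}+2e^{-n}).$$
A molecule also survives if $\tau>\tau_{1.1n}$ and it then stays in $|x_1|>n$ for a time $t$. Comparison with the first mode of that end segment gives
$$S_G(t)\ge e^{-1.1n}\,e^{-25\pi^2t/n^2}.$$

For fixed $\theta>0$, we have $\log q_L(\theta n)=-n/(4\theta)+O(\log n)$. Up to $O(\log n)$, the function $\log(S_Gq_L)$ is therefore:

- at least $-n$ at $t=n/2$;
- at most $-1.25n$ at $t=n$;
- at least $-1.15n$ at $t=5n$.

Fix a large $n$, and take short intervals around these three times. The average of $S_Gq_L$ is then strictly smallest on the middle interval. By (13) and the continuity theorem, the same holds for $C$ once $k_B$ is large. Since $C(0)=0$, the claim follows. ∎

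## VI. Conclusion and Outlook

We have shown that axial diffusion, re-uptake, degradation, and repeated rebinding all preserve the log-concavity of the lateral survival probability. In a uniformly covered cylinder with $L\le R_S/4$, the one-term asymptote bounds the CIR at all times exactly when $r_0\le r^*$. Within that radius, the decay rate also sets a lower limit on ISI at every sampling instant.

Two questions remain open. We have not determined whether the CIR of the uniformly covered cylinder stays unimodal for $r_0>r^*$. We also do not know the exact range of log-concavity when $L>R_S/4$, where we have proved only that $r_0\le r^*$ is sufficient.
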